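# Logarithmic Separability Characterizes Polynomial-Time Query Learning of Distributional Regular Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learning of regular formal graph systems (FGSs), that is, of hyperedge replacement grammars, has been carried out under a bound on the degree. We determine which restriction is really needed for exact learning from membership and equivalence queries. Let $\mathcal U$ be any class of connected directed graphs of bounded treewidth, whose edges may be labeled arbitrarily. The congruential and the c-deterministic regular FGSs of every fixed width over $\mathcal U$ are learnable in polynomial time if and only if any fixed number of vertices cuts each graph of size $n$ in $\mathcal U$ into $O(\log n)$ pieces. The same holds for the $k$-finite context and kernel properties, when the learner is given examples containing the characterizing contexts or kernels. The lower bound is unconditional and allows arbitrary regular FGSs as hypotheses. With three edge labels and hypotheses of bounded width, a nondecreasing degree bound $d(n)$ permits polynomial learning exactly when $d(n)=O(\log n)$. Under a standard cryptographic assumption, no polynomial-time evaluable class of hypotheses helps on trees of unbounded degree.

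## 1 Introduction

A distributional learner cuts its examples into substructures and contexts, and observes which of them fit together. The approach began with substitutable context-free languages [7] and now covers grammars with the finite context property (FCP) or the finite kernel property (FKP) [24]. The c-deterministic [20] and the congruential [6] context-free grammars are learnable in polynomial time from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Yoshinaka [25] extended distributional learning to general formalisms, provided that the decompositions of an example can be listed efficiently. Kanazawa and Yoshinaka [12] studied this enumerability for tree grammars.

For graphs, enumerability is a real restriction. Formal graph systems (FGSs) are logic programs over graphs, and the regular ones generate the hyperedge replacement languages [8,23]. Even a star has exponentially many decompositions at its center if its edges carry distinct labels.

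Hara and Shoudai [10] gave a MAT learner for c-deterministic regular FGSs. Shoudai, Matsumoto and Suzuki [21] identified regular FGSs with the 1-FCP in the limit from positive data and membership queries. They bound the degree in order to keep the number of decompositions polynomial, and they leave the FKP and the general FCP for future work. A recent paper [22] treats fixed-interface clause systems in the same model. These results give sufficient conditions. They do not say whether a better learner could avoid the enumeration. Polynomial update time in the limit is too weak a criterion to decide this, since a learner may postpone its work [16]. We therefore bound the total cost of exact identification.

In this paper, we show that polynomial enumerability is also necessary. For every class of connected directed graphs of bounded treewidth, with unrestricted edge labels, the four kinds of distributional grammars above are polynomially learnable exactly when the class has logarithmic separability (Theorem 3). For the FCP and FKP, the learner is given examples containing the characterizing sets. Logarithmic separability is the condition that Lautemann [14] found sufficient for polynomial parsing. The main step is Theorem 2. Suppose that a bounded set of vertices cuts a graph of size $n$ and bounded treewidth into $b\ge 64\log n$ pieces. Then learning the labelings of this one graph needs queries whose number or size is $2^{\Omega(\sqrt{b\log n})}$. Section 5 treats a fixed alphabet and, under a cryptographic assumption, hypotheses that are not grammars.

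Our upper bound adapts the primal and dual learners [6,20,21,24] and Shapiro's backtracing [19]. Its one additional ingredient handles counterexamples that are too hard to parse. The lower bound follows the certificate method [11] and uses a rectangle argument of the kind in [5]. Theorem 5 uses signatures as Angluin and Kharitonov [2] do. Their hard instances are nondeterministic devices without distributional properties, whereas ours must be congruential and c-deterministic. The construction that achieves this, by secretly dividing copies of shared values between their owners, is new to our knowledge.

## 2 Preliminaries

A *graph* is a finite directed multigraph with labeled edges. Loops are allowed and can encode vertex labels. Labels have unit size and come from an infinite set, so the alphabet is part of the target. Isomorphic graphs are identified. The size $|g|$ is the number of vertices plus the number of edges. Connectivity and treewidth ignore directions. A *shape* is a connected unlabeled graph with at least one edge. Logarithms have base 2.

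**Definition 1 (Fragment).** A *fragment* of rank $r$ is a graph with a list of $r$ distinct vertices, its *ports*. The other vertices are *interior*. For fragments $\alpha,\beta$ of equal rank, $\alpha\odot\beta$ is the graph obtained from their disjoint union by identifying corresponding ports. Parallel edges are kept.

The operation is symmetric, so contexts and substructures are the same objects, as noted in [21]. The empty graph is written $\mathbf 0$.

**Definition 2 (Regular FGS).** A *term graph* $t$ is a fragment with hyperedges $x_1,\dots,x_j$, each a list of distinct vertices. Gluing the ports of $\beta_i$ to $x_i$ for each $i$, and deleting the hyperedges, gives the fragment $t(\beta_1,\dots,\beta_j)$. A *regular FGS* $\Gamma$ consists of ranked predicates, a set of initial predicates of rank 0, and finitely many rules
$$q_0\leftarrow t(q_1,\dots,q_j)$$
with matching ranks. We call $t$ the *head*. The sets $L(q)$ are the least sets of fragments with $t(L(q_1),\dots,L(q_j))\subseteq L(q_0)$ for all rules. The language $GL(\Gamma)$ is the union of $L(q)$ over the initial predicates.

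The size $|t|$ counts vertices, edges and hyperedges. The *width* of $\Gamma$ is the largest size of a head, and $|\Gamma|$ is the sum of $1+|t|$ over its rules. The Chomsky normal forms of bounded treewidth in [21] have bounded width. We say that $\Gamma$ is *over* a class $\mathcal U$ of shapes if every member of $GL(\Gamma)$ has its shape in $\mathcal U$.

A node with predicate $q$ in a derivation tree of $g\in GL(\Gamma)$ decomposes $g$ as $\alpha\odot\beta$, where $\beta\in L(q)$ is the *yield* of the node. We call $\alpha$ a *derivation context* of $q$. Algorithms store derivations as directed acyclic graphs (DAGs), sharing repeated subtrees.

Let $L=GL(\Gamma)$. For a nonempty set $C$ of fragments of equal rank, put
$$C^\triangleright=\{\beta\mid \alpha\odot\beta\in L\text{ for all }\alpha\in C\}.$$

**Definition 3 (Distributional properties).** A nonempty set $C$ is a *context set* of $q$ if $C^\triangleright=L(q)$. It is a *kernel* of $q$ if $C\subseteq L(q)$ and $C^\triangleright=L(q)^\triangleright$. The FGS $\Gamma$

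- has the *$k$-FCP* if every predicate has a context set of size at most $k$;
- has the *$k$-FKP* if every predicate has a kernel of size at most $k$;
- is *c-deterministic* if $\{\alpha\}$ is a context set of $q$ for every derivation context $\alpha$ of every $q$;
- is *congruential* if $\{\beta\}$ is a kernel of $q$ for every $q$ and every $\beta\in L(q)$.

**Definition 4 (Separability).** Let $S$ be a set of vertices of $g$. An *$S$-bridge* is either an edge with both ends in $S$, or a component of $g-S$ together with its incident edges. Let $b_r(g)$ be the largest number of $S$-bridges over all $S$ with $|S|\le r$. A class $\mathcal U$ has *logarithmic separability* if for every $r$ there is a constant $c$ with $b_r(g)\le c\log|g|$ for all $g\in\mathcal U$.

A shape of maximum degree $d$ has $b_r\le rd$ for $r\ge1$. Small separability does not require small degree. Simple 2-connected outerplanar graphs have $b_r=O(r^2)$, because they are Hamiltonian. Trees and series-parallel graphs do not have logarithmic separability.

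For a fixed width $w$ and a finite set $D$ of graphs, $Con(D)$ is the list of all occurrences of fragments $\beta$ of rank at most $w$ with $\alpha\odot\beta\in D$ for some $\alpha$. We write $\|D\|$ for the total size of $D$.

**Proposition 1.** $|Con(\{g\})|\le (w+1)\,|g|^w\,2^{b_w(g)}$ for every nonempty graph $g$.

*Proof.* If $g=\alpha\odot\beta$ with port set $S$, each $S$-bridge lies wholly in $\alpha$ or wholly in $\beta$. So an occurrence is determined by its port list and a set of bridges. □

**Definition 5 (Learning, cf. [1]).** A learner receives a finite, possibly empty *seed* $D_0\subseteq L$. A membership query asks whether a given graph is in $L$. An equivalence query proposes a regular FGS $H$. If $GL(H)=L$, the learner *succeeds*. Otherwise it receives a counterexample from the symmetric difference.

A learner runs in *polynomial time* if its time is at every moment polynomially bounded in $|\Gamma|$, $\|D_0\|$ and the size of the largest counterexample so far. It is *query-efficient* if the number and the sizes of its queries obey such a bound and it succeeds with probability at least $1/2$ against every teacher. A query-efficient learner may be randomized and may use unlimited computation.

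A seed *reveals* the $k$-FCP (the $k$-FKP) of $\Gamma$ if $Con(D_0)$ includes a context set (a kernel) of size at most $k$ for every predicate. It is *covering* if every rule is used in a derivation of one of its members. We assume that every predicate has a rule. Then a covering seed of a c-deterministic and congruential FGS reveals both the 1-FCP and the 1-FKP.

## 3 Learning Regular FGS of Logarithmic Separability

Fix $w,k\ge1$. The first lemma is Lautemann's parsing algorithm.

**Lemma 1 ([14]).** *Given $H$ of width at most $w$ and $h\in GL(H)$, a derivation of $h$ can be found in time polynomial in $|H|$, $|h|$ and $2^{b_w(h)}$.*

*Proof.* Build a chart of pairs consisting of a predicate and an element of $Con(\{h\})$. Add a pair whenever a rule assembles it from pairs already in the chart. Each test chooses at most $w$ vertices, edges and pairs. Recording how each pair was first obtained gives the DAG. □

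A negative counterexample need not lie in the class of the target, so Lemma 1 may be too slow for it. In that case we use the next lemma to produce another counterexample together with its derivation.

**Lemma 2.** *Given $H$ of width at most $w$ and $h\in GL(H)$, one can find in time polynomial in $|H|$ and $|h|$ a derivation of some $h'\in GL(H)$ with $|h'|\le|h|$ and $b_w(h')\ge b_w(h)$.*

*Proof.* Compute $b=b_w(h)$. Consider a fragment $f$ with a set $S$ of at most $w$ marked vertices. Its *profile* consists of:

- the set of marked ports and the number of marked interior vertices;
- the partition of the unmarked ports given by the components of $f-S$;
- the number of edges with both ends in $S$ plus the number of components of $f-S$ without ports, truncated at $b$.

There are $O(b+1)$ profiles. The profile of $t(f_1,\dots,f_j)$ is determined by $t$, the marking of its vertices and the profiles of the $f_i$. So refining the predicates of $H$ by profiles gives an FGS of polynomial size. At rank 0, the last entry of the profile is the number of $S$-bridges, truncated at $b$.

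Knuth's algorithm [13] finds, for each refined predicate, a derivation DAG minimizing the number of edges and interior vertices of the yield. Take the best one among the initial predicates whose last entry is $b$. The graph $h$ is a candidate, so $|h'|\le|h|$. □

The learner keeps a set $D\subseteq L$ and a set $X$ of refuted rules. Its hypothesis $H(D,X)$ has a predicate $[\![C]\!]$ for each nonempty set $C$ of at most $k$ elements of $Con(D)$ of equal rank. It has all rules
$$[\![C_0]\!]\leftarrow t([\![C_1]\!],\dots,[\![C_j]\!])$$
outside $X$ such that $|t|\le w$ and the labels of $t$ occur in $D$. There are two modes.

- *Dual mode.* The initial predicate is $[\![\{\mathbf 0\}]\!]$, if $D\ne\emptyset$. A rule is *valid* if $t(C_1^\triangleright,\dots,C_j^\triangleright)\subseteq C_0^\triangleright$.
- *Primal mode.* The initial predicates are the $[\![C]\!]$ of rank 0 with $C\subseteq L$. A rule is *valid* if $\alpha\odot t(\beta_1,\dots,\beta_j)\in L$ for all $\alpha\in C_0^\triangleright$ and $\beta_i\in C_i$.

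**Lemma 3.** *From a derivation in $H(D,X)$ of a graph $h\notin L$, an invalid rule of $H(D,X)$ can be found in polynomial time with membership queries.*

*Proof.* We walk down from the root. Let the current node use the rule displayed above. Let $y$ be its yield and $y_1,\dots,y_j$ the yields of its children.

In dual mode we maintain $y\notin C_0^\triangleright$, which holds at the root. If some $y_i\notin C_i^\triangleright$, we move to that child. Otherwise the rule is invalid.

In primal mode we maintain a fragment $\alpha\in C_0^\triangleright$ with $\alpha\odot y\notin L$, starting with $\alpha=\mathbf 0$. Let $i\ge0$ be least such that
$$\alpha\odot t(y_1,\dots,y_i,\beta_{i+1},\dots,\beta_j)\notin L$$
for some $\beta_{i+1}\in C_{i+1},\dots,\beta_j\in C_j$. Such an $i$ exists, since $i=j$ qualifies. If $i=0$, the rule is invalid. Otherwise let $\alpha'$ be the context of the $i$-th argument in this graph. Then $\alpha'\odot y_i\notin L$, and $\alpha'\in C_i^\triangleright$ by the minimality of $i$. We move to child $i$ with $\alpha'$.

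The walk is no longer than the size of the DAG. Each step enlarges $\alpha$ by one head and at most $w$ fragments of $h$ or of members of $D$. □

**Algorithm 1.**

```
D := D0;  X := empty set;
loop
    ask the equivalence query H(D,X), and stop on success;
    let h be the counterexample;
    if h is in L then
        add h to D;
    else
        find a derivation of a graph h' by Lemma 2;
        if h' is in L then find a derivation of h instead, by Lemma 1;
        find an invalid rule by Lemma 3 and add it to X;
```

**Theorem 1.** *Let $\Gamma$ have width at most $w$. Algorithm 1 succeeds in dual mode if $\Gamma$ is c-deterministic or the seed reveals the $k$-FCP. It succeeds in primal mode if $\Gamma$ is congruential or the seed reveals the $k$-FKP. Its time is polynomial in $|\Gamma|$, $\|D_0\|$, $n$ and $2^B$. Here $n$ is the largest size of a seed member or counterexample so far, and $B$ is the largest $b_w(g)$ over $g\in L$ with $|g|\le n$.*

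*Proof.* Call a predicate $q$ of $\Gamma$ *known* if $Con(D)$ includes a context set (in dual mode) or a kernel (in primal mode) $C_q$ of size at most $k$.

Take a rule of $\Gamma$ whose predicates are known and whose labels occur in $D$, and replace each $q$ by $[\![C_q]\!]$. The result is valid by Definition 3, so it never enters $X$. Let $p$ be a known initial predicate. In primal mode, $[\![C_p]\!]$ is initial. In dual mode, the unit rule $[\![\{\mathbf 0\}]\!]\leftarrow[\![C_p]\!]$ is valid.

Hence every derivation in $\Gamma$ of a positive counterexample uses a new label or an unknown predicate. With a revealing seed, all predicates are known from the start. In the c-deterministic and congruential cases, adding the counterexample to $D$ makes every predicate in its derivation known. So there are at most $2|\Gamma|$ positive counterexamples.

By Proposition 1, the number of rules ever proposed is polynomial in the stated quantities. Each negative counterexample removes one of them for good. Finally, Lemma 1 is applied only when $h'\in L$, and then $b_w(h)\le b_w(h')\le B$. □

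The algorithm does not need to know $B$ or the class in which the target lies.

## 4 Hardness of Learning Beyond Logarithmic Separability

We build targets from independent parties who write copies of the values they share. Which party writes which copy is secret. Examples in which all parties agree reveal nothing about the secret, and the set of these examples has no small grammar.

**Definition 6 (Tied system).** A *tied system* consists of:

- *parties* $1,\dots,\ell$, and *wires*, each joining two distinct parties;
- for each party $i$, a set $X_i$ of at most $N$ *views*, where a view $x_i$ gives a value $x_i(\omega)$ to every wire $\omega$ at $i$;
- a finite group $G$, maps $\gamma_i:X_i\to G$, and an integer $m\ge1$.

Its *positions* are two *anchors* for each party and $m$ *copies* for each wire. Each party owns its anchors. A *split* $R$ makes one of the two ends of each wire the owner of each copy of that wire, separately for each copy.

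For $x\in X_1\times\dots\times X_\ell$, the word $z_R(x)$ holds $x_i$ at the anchors of $i$, and $x_i(\omega)$ at each copy of $\omega$ owned by $i$. Put
$$Z_R=\{z_R(x)\mid \gamma_1(x_1)\cdots\gamma_\ell(x_\ell)=1\}.$$
We call $x$ *consistent* if the two ends of every wire give it the same value. Then $z_R(x)$ does not depend on $R$, and we write it $z(x)$. Let $Z_0$ be the set of words $z(x)$ with $x$ consistent and $\gamma_1(x_1)\cdots\gamma_\ell(x_\ell)=1$. Thus $Z_0\subseteq Z_R$ for all $R$. The group is trivial until Theorem 5.

**Lemma 4.** *If $z\notin Z_0$, then $z\in Z_R$ with probability at most $2^{-m}$ for a uniformly random split $R$.*

*Proof.* The anchors of $z$ determine the only $x$ for which $z=z_R(x)$ is possible. If $x$ is consistent, then $z\in Z_R$ would imply $z\in Z_0$. Otherwise the ends of some wire disagree. The values of $z$ at the $m$ copies of this wire then determine the owners of all of them. □

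Let $g$ be a shape with edge set $E$, and let $S$ be a vertex set with at least as many bridges as there are positions. Every bridge contains an edge. Place the positions on edges of distinct bridges, and extend each word $z$ by the value 0 on all other edges. Let $g[z]$ be the graph in which each edge $e$ has the label $(e,z(e))$, and put $g[Z]=\{g[z]\mid z\in Z\}$.

**Lemma 5.** *Let $g$ have size $n$ and treewidth at most $\tau$, and let $|S|\le r$. For every split $R$, the language $g[Z_R]$ is generated by a congruential and c-deterministic regular FGS $\Gamma_R$ of width at most $2(\tau+r+2)$ with at most $2nN|G|$ rules. If $G$ is trivial, any set of members in which every view of every party occurs is a covering seed.*

*Proof.* For $A\subseteq E$, let $\bar A=E\setminus A$. Let $\partial A$ list, in a fixed order, the vertices incident with both $A$ and $\bar A$. Let $g[z]|_A$ be the fragment formed by the edges in $A$ and their ends, with ports $\partial A$. Then $g[z]=g[z]|_A\odot g[z]|_{\bar A}$.

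*A hierarchy of edge sets.* Let $E_i$ be the set of edges in the bridges whose positions are owned by $i$. Put the unused bridges into $E_1$, and let $A_i=E_1\cup\dots\cup E_i$. The boundaries of $E_i$ and $A_i$ lie in $S$.

Since $g$ has treewidth at most $\tau$, its edge set can be divided recursively in two, down to single edges, so that every set obtained has at most $\tau+1$ boundary vertices [17]. Intersecting these sets with $E_i$ gives such a division of $E_i$. Also divide $A_i$ into $A_{i-1}$ and $E_i$ for $i\ge2$. We obtain a binary hierarchy of fewer than $2n$ sets with root $E$, all with $|\partial A|\le\tau+r+1$.

*Keys.* For $z,z'\in Z_R$, let $z\,{}_A\,z'$ be the word equal to $z$ on $A$ and to $z'$ on $\bar A$. For each $A$ in the hierarchy we define a function $\kappa_A$ on $Z_R$ such that
$$z\,{}_A\,z'\in Z_R\iff\kappa_A(z)=\kappa_A(z').\tag{1}$$
Let $z=z_R(x)$ and $z'=z_R(x')$. There are three cases.

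1. If $A=A_i$ with $i\ge2$, let $\kappa_A(z)=\gamma_1(x_1)\cdots\gamma_i(x_i)$. The mixed word is $z_R(x_1,\dots,x_i,x'_{i+1},\dots,x'_\ell)$, so (1) holds by cancellation in $G$.
2. If $A\subseteq E_i$ and $\bar A$ contains an anchor of $i$, let $\kappa_A(z)$ be the restriction of $z$ to $A$. A member of $Z_R$ that agrees with $z'$ on $\bar A$ has the view $x'_i$, and so it equals $z'$. This gives (1).
3. If $A\subseteq E_i$ contains both anchors of $i$, let $\kappa_A(z)$ consist of $\gamma_i(x_i)$ and the restriction of $z$ to $E_i\setminus A$. The anchors of the mixed word show $x_i$ at $i$ and the views of $x'$ elsewhere. So it is in $Z_R$ exactly when $z$ and $z'$ agree on $E_i\setminus A$ and $\gamma_i(x_i)=\gamma_i(x'_i)$.

By (1), $\kappa_A(z)$ is determined by the restriction of $z$ to $A$, and also by its restriction to $\bar A$.

*The grammar.* The predicates are the pairs $(A,\kappa_A(z))$ with $z\in Z_R$. The one with $A=E$ is initial. For each $z\in Z_R$ and each single edge $A$, take the rule $(A,\kappa_A(z))\leftarrow g[z]|_A$. For each $z\in Z_R$ and each $A$ divided into $A'$ and $A''$, take
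$$(A,\kappa_A(z))\leftarrow t_A\big((A',\kappa_{A'}(z)),\,(A'',\kappa_{A''}(z))\big).$$
Here $t_A$ has the vertices of $\partial A'$ and $\partial A''$, these two lists as hyperedges, and ports $\partial A$. This gives the stated width.

A rule at $A\subseteq E_i$ is determined by $x_i$. A rule at $A_i$ is determined by $x_i$ and one element of $G$. This gives the number of rules and the claim on seeds.

We show by induction on $A$ that
$$L(A,\kappa)=\{g[z]|_A\mid z\in Z_R,\ \kappa_A(z)=\kappa\}.\tag{2}$$
The case of single edges and the inclusion $\supseteq$ are immediate. For $\subseteq$, take a rule arising from $z$. Let $z'$ and $z''$ have the same keys as $z$ at $A'$ and $A''$, respectively. Overwriting $z$ on $A'$ by $z'$ gives a member of $Z_R$ by (1), and leaves the keys at $A''$ and $A$ unchanged. Overwriting this word on $A''$ by $z''$ again gives a member with the same key at $A$. This proves (2). In particular $GL(\Gamma_R)=g[Z_R]$.

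*The distributional properties.* The edges of $g[z]|_A$ are directed and carry their own names, and this fragment has no isolated vertex. So whenever it occurs in some $g[z']$, all its edges and vertices are in their original places.

Suppose that $\alpha\odot g[z]|_A=g[z']$ with $z,z'\in Z_R$. Then $z$ and $z'$ agree on $A$ and have the same key there. For any $z''\in Z_R$ with this key, $\alpha\odot g[z'']|_A=g[z''\,{}_A\,z']$, which is in the language by (1). So $\Gamma_R$ is congruential.

A derivation context of $(A,\kappa)$ has the form $\alpha=g[z]|_{\bar A}$ with $z\in Z_R$ and $\kappa_A(z)=\kappa$. If $\alpha\odot\beta=g[z']$ with $z'\in Z_R$, then $z'$ agrees with $z$ on $\bar A$, and $\beta=g[z']|_A$. Hence $\beta\in L(A,\kappa)$. Conversely, (1) gives $\alpha\odot\beta\in g[Z_R]$ for all $\beta\in L(A,\kappa)$. So $\Gamma_R$ is c-deterministic. □

There is a constant $\varepsilon\in(0,1]$ such that, for every even $\ell\ge4$, some cubic graph on $\ell$ vertices has at least $\varepsilon|I|$ edges leaving each vertex set $I$ with $|I|\le\ell/2$ [4]. The *expander system* with parameters $\ell,n,m$ uses such a graph for its parties and wires. Wire values lie in $\{1,\dots,n\}$, each party has all $N=n^3$ possible views, and $G$ is trivial. Thus $|Z_0|=n^{3\ell/2}$.

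**Lemma 6.** *Consider the expander system, placed in a shape $g$ of size $n$. Let $H$ be a regular FGS of any width with $g[Z_0]\subseteq GL(H)$ and $|H|<n^{\varepsilon\ell/3}$. Then $GL(H)\setminus g[Z_0]$ contains a graph of size at most $2n$.*

*Proof.* Call an edge *marked* if its label names the first anchor of a party. Each member of $g[Z_0]$ has one marked edge for each party. Order the edges and hyperedges of every head of $H$, and call them its *items*. Fix a derivation tree for each member of $g[Z_0]$.

A *piece* is the part of a derivation produced by the first $j\ge1$ items of the rule at some node. Its *weight* is the number of marked edges that it produces. Among the pieces of weight greater than $\ell/3$, choose one at a lowest possible node, and then with $j$ least. Its first $j-1$ items have weight at most $\ell/3$. So does its last item, which is a single edge or a derivation at a lower node. The weight therefore lies in $(\ell/3,2\ell/3]$.

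The *type* of the member is the rule and the index $j$ of this piece. There are at most $|H|$ types. So more than $n^{3\ell/2-\varepsilon\ell/3}$ members share a type.

Fix one of them, $g[z(x)]$, and let $I$ be the set of parties whose marked edges lie in its piece. Let $g[z(x')]$ be any member of the same type, with corresponding set $I'$. Replacing the piece of $x$ by that of $x'$ gives a derivation in $H$ of a graph of size at most $2n$. Its marked edges show the views $x'_i$ for $i\in I'$ and $x_i$ for $i\notin I$.

If this graph is in $g[Z_0]$, then $I'=I$ and these views are consistent. So $x'$ agrees with $x$ on all wires leaving $I$, of which there are at least $\varepsilon\ell/3$. At most $n^{3\ell/2-\varepsilon\ell/3}$ consistent $x'$ do so. Hence some replacement gives a graph outside $g[Z_0]$. □

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. Let $g$ be a shape of size $n$ and treewidth at most $\tau$, and suppose that $b=b_r(g)\ge64\log n$. Put*
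$$M=2^{\delta\sqrt{b\log n}}.$$
*There is a family of congruential and c-deterministic regular FGSs, each generating a finite set of graphs of shape $g$. They have width at most $2(\tau+r+2)$, at most $2n^4$ rules, and a common covering seed of total size at most $n^5$.*

*Let a randomized learner, given this seed, ask at most $M$ queries and use hypotheses of size less than $M$ and of any width. Then for some member of the family and some teacher, with probability at least $2/3$, all its equivalence queries are answered by counterexamples of size at most $2n$.*

*Proof.* Let $\ell$ be the largest even integer not exceeding $\frac12\sqrt{b/\log n}$. Then $\ell\ge4$ and $\ell\ge\frac14\sqrt{b/\log n}$. Let $m=\lceil\ell\log n\rceil$. The expander system has
$$2\ell+3\ell m/2\le4\ell^2\log n\le b$$
positions, so it can be placed in $g$. With $\delta=\varepsilon/12$ we have $M\le n^{\varepsilon\ell/3}$.

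The family consists of the FGSs $\Gamma_R$ of Lemma 5. Every view of a party extends to a consistent $x$. Choosing one extension for each of the $\ell n^3$ views gives a seed inside $g[Z_0]$ that covers every $\Gamma_R$.

Consider a script that answers as if the target were $g[Z_0]$. It answers membership queries according to $g[Z_0]$. To a hypothesis $H$ it returns a member of $g[Z_0]\setminus GL(H)$ if there is one, and otherwise a graph given by Lemma 6. The run against this script does not depend on $R$.

An answer of the script is wrong for $\Gamma_R$ only if it declares a graph outside $g[Z_0]$ to be negative and that graph lies in $g[Z_R]$. By Lemma 4, for a random $R$ some answer is wrong with probability at most
$$M2^{-m}\le n^{-2\ell/3}<1/3.$$
So for some fixed $R$, all answers are right with probability at least $2/3$ over the learner's coins. The required teacher follows the script whenever its answer is right. □

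**Theorem 3.** *Let $\mathcal U$ be a class of shapes of bounded treewidth. The following are equivalent.*

1. *$\mathcal U$ has logarithmic separability.*
2. *For every $w$, graphs with shape in $\mathcal U$ have polynomially many non-isomorphic fragments of rank at most $w$.*
3. *For every $w$, the congruential regular FGSs of width at most $w$ over $\mathcal U$ are learnable in polynomial time without a seed.*
4. *The same holds for the c-deterministic regular FGSs.*
5. *For all $w$ and $k$, the regular FGSs of width at most $w$ over $\mathcal U$ with the $k$-FCP are learnable in polynomial time from revealing seeds.*
6. *The same holds for the $k$-FKP.*
7. *For every $w$, the regular FGSs of width at most $w$ over $\mathcal U$ that are congruential and c-deterministic and generate finite languages have a query-efficient learner from covering seeds.*

*Proof.* Proposition 1 shows that 1 implies 2. Conversely, if all edge labels are distinct, different sets of bridges give non-isomorphic fragments. So 2 implies 1.

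Theorem 1 shows that 1 implies each of 3–6, and each of these implies 7.

Suppose that 1 fails. Then $b_r(g)/\log|g|$ is unbounded on $\mathcal U$ for some $r$. Let $\tau$ bound the treewidth, and suppose that 7 gives a learner for $w=2(\tau+r+2)$. On the families of Theorem 2, the number and sizes of its queries are at most $n^a$ as long as the counterexamples have size at most $2n$, for some constant $a$. Choose $g\in\mathcal U$ with $b\ge64\log n$ and
$$M=n^{\delta\sqrt{b/\log n}}>n^a.$$
Stop the learner if it is about to exceed the limits in Theorem 2. For some target and teacher, with probability at least $2/3$, the stopped learner receives only counterexamples of size at most $2n$. In that event it is never stopped, and it does not succeed. This contradicts 7. □

## 5 Hardness with Three Edge Labels

Theorem 2 uses a growing alphabet and requires the hypotheses to be regular FGSs. We now examine both points on trees.

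Let $g$ be a star with one edge for each position, directed away from the center. From $g[z]$ we obtain a *spider* $sp(z)$ by replacing each edge $e$ with a directed path, its *leg*, that spells
$$\#\,\langle e\rangle\,\langle z(e)\rangle.$$
The names $\langle e\rangle$ are distinct binary strings of one common length. The binary code $\langle z(e)\rangle$ has a length depending only on $e$, and may be padded.

**Lemma 7.** *Let the spiders have size $n'$. Then $sp(Z_R)$ is generated by a congruential and c-deterministic regular FGS of width 4 and size $O(n'N|G|)$ over the labels $\{\#,0,1\}$. The claim on seeds in Lemma 5 remains true.*

*Proof.* Apply Lemma 5 to the star, with $S$ consisting of the center. Every head has size 3, and every non-initial predicate has the center as its only port. The complement of a single edge contains an anchor of its owner. So the other edges of a member determine the value of that edge, and each predicate for a single edge derives one fragment.

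Replace each rule for a single edge by a chain of rules that spells the leg one edge at a time, using fresh predicates of rank 1. The bounds and the claim on seeds follow.

In a spider, only the center is the tail of an edge labeled $\#$, and whole legs are recognized by their names. So a nonempty set of whole legs joined at a port can occur only in its original place. The argument of Lemma 5 therefore applies to the old predicates.

A fresh predicate derives a single path, so it satisfies the congruential condition. Its derivation context is a spider with one leg cut short at the port. To complete this to a member, one must extend that leg to the leg with the missing name. The value of this leg is determined by the other legs. So the completion is unique, as c-determinism requires. □

**Theorem 4.** *Let $d$ be a nondecreasing function with $d(n)\ne O(\log n)$, and let $w'$ be a constant. Consider the congruential and c-deterministic regular FGSs of width at most 4 over $\{\#,0,1\}$ that generate finite sets of trees $h$ of maximum degree at most $d(|h|)$. They have no query-efficient learner with hypotheses of width at most $w'$, even from covering seeds.*

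By Theorem 1, degree $O(\log n)$ suffices for connected graphs, with hypotheses no wider than the target. So this threshold is exact.

*Proof.* Take the expander system with a constant $\ell$ and $m=\lceil\ell\log n\rceil$. Pad one code to length $n$. For large $n$ the spiders have size $n'$ with $n\le n'=O(n)$, and degree $O(\ell^2\log n)$. For infinitely many $n$, this degree is at most $d(n)\le d(n')$. The targets have size $O(n^4)$, and the covering seed has total size $O(\ell n^4)$.

We adapt Lemma 6 to a hypothesis $H$ of width at most $w'$ that generates all of $sp(Z_0)$. Mark the first edge of the leg of each party's first anchor, and choose a piece and the set $I$ as before. The center meets marked edges both inside and outside the piece, so it is a vertex of the head at the chosen node.

Let $J$ be the set of parties whose marked leg contains another vertex of that head. Then $|J|\le w'$. Every other marked leg lies wholly inside or wholly outside the piece. Add to the type the sets $I$ and $J$ and the head vertex that is the center. There are at most $4^\ell w'|H|$ types.

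When the piece of $x$ is replaced by a piece of $x'$ of the same type, the marked legs of the parties outside $J$ survive as whole legs. Those in $I$ come from $x'$, and the others come from $x$. If the result is in $sp(Z_0)$, then $x$ and $x'$ agree on at least $\varepsilon\ell/3-3w'$ wires determined by the type. Counting as before, if
$$|H|<n^{\varepsilon\ell/3-3w'}/(4^\ell w'),$$
then $H$ generates a graph of size at most $2n'$ outside $sp(Z_0)$.

Suppose that a query-efficient learner exists. For large $n$, against counterexamples of size at most $2n'$, the number and sizes of its queries are at most $n^a$, with $a$ independent of $\ell$. Choose $\ell$ with $\varepsilon\ell/3-3w'>a+1$. The script of Theorem 2 then answers every query, and it errs with probability at most $n^a2^{-m}<1/3$. This is a contradiction, as in Theorem 3. □

For arbitrary hypotheses we make two assumptions.

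- **(A1)** There is a signature scheme that is existentially unforgeable under chosen-message attack.
- **(A2)** There is a family of functions $F:\{0,1\}^\lambda\to\{0,1\}$, efficiently sampled and computed by circuits of depth $O(\log\lambda)$ and fan-in 2, such that no probabilistic polynomial-time algorithm distinguishes a random member from a random function, given examples $(u,F(u))$ with $u$ uniform.

Both follow from the hardness of factoring Blum integers [15,18].

**Theorem 5.** *Assume (A1) and (A2). Consider the congruential and c-deterministic regular FGSs of width at most 4 over $\{\#,0,1\}$ that generate finite sets of trees. Without a seed, no randomized polynomial-time learner identifies them with probability at least $1/2$, whatever polynomial-time evaluable representation it uses for its hypotheses.*

*Proof.* By Barrington's theorem [3], there are maps $\pi_j:\{0,1\}\to S_5$ for $1\le j\le T$, with $T$ polynomial in $\lambda$, such that
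$$F(u)=1\iff\pi_1(u_{i_1})\cdots\pi_T(u_{i_T})=1.$$
By inserting identity instructions, we may assume that $T$ and the indices $i_j$ do not depend on $F$.

Generate signature keys. Take a circuit of fan-in 2 that verifies a signature on a message $u\in\{0,1\}^\lambda$, and add for each $j$ a gate that copies $u_{i_j}$. Form a tied system whose parties are the inputs and gates and whose wires are those of the circuit. The views of an input are its two values. The views of a gate are the rows of its truth table, except that the output gate has only accepting rows.

Let $G=S_5$ and $m=\lambda$. Number the added gates in the order of $j$. The $j$-th maps its value to $G$ by $\pi_j$, and all other parties map every view to 1. A consistent $x$ is then an accepting computation on a signed message $u$, and $z(x)\in Z_R$ if and only if $F(u)=1$. By Lemma 7, $sp(Z_R)$ is a target of polynomial size for every $R$.

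Suppose that a learner exists. Let $P(\lambda)$ be a polynomial bounding its time on these targets when the counterexamples are spiders $sp(z(x))$. We build a distinguisher that generates the signature keys itself and runs the learner for $P(\lambda)$ steps. It converts each example $(u,F(u))$ into a spider $sp(z(x))$ with label $F(u)$ by signing $u$. This needs neither $R$ nor the maps $\pi_j$.

- At an equivalence query it draws $\lambda$ fresh examples. If the hypothesis classifies all their spiders correctly, it accepts. Otherwise it returns a misclassified spider.
- At a membership query it checks whether the graph is $sp(z(x))$ for a consistent $x$ whose message has been drawn. If so, it returns the label of that message. Otherwise it answers no.

If the learner stops or the time runs out, the distinguisher rejects.

For a random function, all drawn messages are distinct except with negligible probability, and each test passes with probability $2^{-\lambda}$. So acceptance has negligible probability.

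Now let $F$ come from the family, and let $R$ be random. The run does not depend on $R$, and all counterexamples are correct for $sp(Z_R)$. A membership answer can be wrong in only two ways. The query may lie in $sp(Z_R)\setminus sp(Z_0)$, which happens during the run with probability at most $P(\lambda)2^{-\lambda}$ by Lemma 4. Or it may contain a valid signature on a message that has not been drawn. That is a forgery, which has negligible probability by (A1).

Apart from these events, the learner faces a correct teacher for $sp(Z_R)$ until the distinguisher accepts. A correct hypothesis always passes the test. So the distinguisher accepts with probability at least $1/2$ minus a negligible term, contradicting (A2). □

Read as sets of binary words, these targets are ordered binary decision diagrams of constant width whose variable order depends on $R$. So, under (A1) and (A2), the same proof rules out polynomial-time MAT learning of such diagrams when the order is not given. For a given order they are learnable [9].

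## 6 Conclusions

We have characterized the classes of connected directed graphs of bounded treewidth, with unrestricted edge labels, on which distributional regular FGSs can be learned exactly in polynomial time with grammar hypotheses. They are the classes of logarithmic separability. For the FCP and FKP this assumes a revealing seed. The degree bound of [21] can thus be relaxed to logarithmic separability, and no further. With three labels and hypotheses of bounded width, logarithmic degree is the exact limit.

Two questions remain. First, for graphs of size $n$ with $b$ bridges, our lower bound is $2^{\Omega(\sqrt{b\log n})}$ and our upper bound is polynomial in $n$, $2^b$ and the size of the target. These bounds locate the threshold but not the growth rate beyond it. Second, Theorem 5 uses polynomially large degree. We do not know whether the logarithmic threshold also holds for arbitrary polynomial-time evaluable hypotheses.
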